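# The trade-off between fit and causal influence is uncomputable in a ten-node causal network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harper *et al.* generalized Bell's theorem to a Pareto front between two properties of a classical causal model: its distance TVD from the data, and the causal influence $C$ that it carries along penalized edges. They search for this front with an evolutionary algorithm that accepts any network. We exhibit a fixed network, with ten nodes and one penalized edge, on which no algorithm can approximate it. The input is a rational distribution on finite alphabets of unrestricted size. The hidden variables take finitely many values, with no bound fixed in advance. For every $\varepsilon\in(0,1)$ it is undecidable whether some model has $\mathrm{TVD}=C=0$ or every model has $\mathrm{TVD}+C\ge2-\varepsilon$. The constant $2$ is optimal. The proof encodes entangled strategies for nonlocal games in two classical messages, each statistically independent of the setting from which it is computed, and then applies $\mathrm{MIP}^*=\mathrm{RE}$. We also give a condition on the penalized edges under which the front is computable. The networks whose fronts Harper *et al.* plot satisfy it.

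---

A violated Bell inequality shows that a certain causal network cannot produce the observed data. It does not say what a repair would cost. Quantitative versions of Bell's theorem address this by admitting a limited amount of forbidden influence. Hall [1] derived relaxed Bell inequalities of this kind, and Chaves *et al.* [2] showed that several relaxations of the two-party experiment reduce to linear programs.

Harper *et al.* [3] proposed to treat all relaxations, in any network, with a single measure of causal influence. Each model is scored by its distance from the data and by its influence along each penalized edge. They call the resulting Pareto front the *edge of reality*. They bound it from one side by an inequality, approach it from the other with an evolutionary algorithm, and suggest networks with several hidden variables as a further application.

One might hope that better inequalities and longer searches would eventually meet. Without the influence objectives, this hope is justified. The hidden variables can then be given boundedly many values [4,5], and the inflation hierarchy eventually refutes all incompatible data [6].

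We show that a single influence objective destroys both properties, and by the widest possible margin. If data can be fitted exactly at all, the front for one penalized edge of our network lies between the origin and the line $\mathrm{TVD}+C=2$. No algorithm can tell these two extremes apart. All the models involved are classical, but the obstruction comes from quantum theory, through the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [7].

The closest earlier results prove that implication between conditional independence relations is undecidable [8–10]. They concern exact relations on a growing number of variables. Here the network and the constraint are fixed, and the conclusion survives almost maximal error in total variation.

Section I recalls the framework and Section II introduces the network. Section III states the results. Section IV constructs the hard data, and Section V outlines the reduction and its sources. Section VI discusses the scope of the results. The main proofs are in the appendices.

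## I. Causal models and their fitness

A *network* is a directed acyclic graph whose nodes are either observed or hidden. The *data* $F$ consist of a finite alphabet for each observed node and a joint distribution with rational entries. A *model* $M$ chooses a finite alphabet for each hidden node. It also gives each node a conditional distribution for every value of its parents. We write $M(\cdot)$ for the probabilities obtained by multiplying these distributions.

We use the objectives of Ref. [3]. The first is

$$\mathrm{TVD}(M)=\|M_{\rm obs}-F\|_1,$$

where $M_{\rm obs}$ is the marginal on all observed nodes, settings included.

The others are the influences along the penalized edges. For an edge $u\to v$, let $z$ be the tuple of parents of $v$, other than $u$, that are not also grandparents of $v$. Then

$$C_{u\to v}(M)=\max_{u,u',z}\|M(v|u,z)-M(v|u',z)\|_1, \tag{1}$$

where $(u,z)$ and $(u',z)$ must both have positive probability. All objectives lie in $[0,2]$.

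A vector of objective values is *attainable* if some model does at least as well in every coordinate. The edge of reality is the lower boundary of the attainable region. As in Bell's theorem, the hidden alphabets are not fixed beforehand, since the aim is to exclude every hidden-variable explanation.

## II. A network with one penalized edge

The network $\mathcal N$ is the following.

| Node | Parents | Status | Role |
|---|---|---|---|
| $x,\ y$ | none | observed | settings |
| $\mu,\ \nu$ | none | hidden | independent sources |
| $\alpha$ | $x,\mu$ | hidden | Alice's message |
| $\beta$ | $y,\nu$ | hidden | Bob's message |
| $a$ | $\alpha,\beta$ | observed | outcome read from the messages |
| $b$ | $\mu,\nu$ | observed | outcome read from the sources |
| $k$ | $\alpha$ | observed | key |
| $w$ | $x,y,\alpha,\beta$ | observed | record of the settings |

Only the edge $\alpha\to w$ is penalized. Since $x$ and $y$ are grandparents of $w$, Eq. (1) becomes

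$$C(M)=\max_{\alpha,\alpha',\beta}\|M(w|\alpha,\beta)-M(w|\alpha',\beta)\|_1 . \tag{2}$$

The two messages are independent in every model, so the maximum runs over their separate supports.

Let $\mathcal N_0$ be the eight-node network obtained by deleting $k$ and $w$. A model on $\mathcal N_0$ defines a *behaviour* $P(a,b|x,y)$. Call the model *oblivious* if

$$M(\alpha|x):=\sum_\mu M(\mu)M(\alpha|x,\mu)$$

does not depend on $x$, and likewise $M(\beta|y)$ does not depend on $y$. This is measurement independence, imposed on the messages. A behaviour is oblivious if it has an oblivious model.

Every behaviour $P$ gives a distribution $F_P$ on the observed nodes of $\mathcal N$. Identify the alphabet of $y$ with $\mathbb Z_N$. Draw $x$, $y$ and $k\in\mathbb Z_N$ uniformly and independently, draw $(a,b)$ from $P(\cdot|x,y)$, and set

$$w=(w_1,w_2)=(x,\,y+k).$$

**Lemma 1.**

1. *If $P$ is oblivious, then $F_P$ has a model with $\mathrm{TVD}=C=0$.*
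2. *If $P(b|x,y)$ does not depend on $(x,y)$, then $F_P$ has a model with $\mathrm{TVD}=0$.*
3. *If data on $\mathcal N$ have a model with $\mathrm{TVD}=0$, then for every $c\in[0,2]$ they have a model with $C\le c$ and $\mathrm{TVD}\le2-c$.*

*Proof.* For part 1, append a fresh uniform key to $\alpha$, let the node $k$ copy it, and put $w=(x,y+k)$. Given the messages, $x$ and $y$ are still uniform and independent. Hence $w$ is uniform and $C=0$.

For part 2, let $\mu$ be a sample of $b$. Take $\alpha=(\mu,x,k)$ and $\beta=y$, and draw $a$ from $P(a|b,x,y)$.

For part 3, overwrite $w$ by a fixed symbol with probability $1-c/2$. This multiplies $C$ by $c/2$ and moves the observed distribution by at most $2-c$. ∎

## III. Limits on computing the edge of reality

Call data on $\mathcal N$ *realizable* if some model has $\mathrm{TVD}=0$. For $\varepsilon\in(0,1)$, call realizable data

- *explainable* if some model has $\mathrm{TVD}=C=0$;
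- *$\varepsilon$-extremal* if every model has $\mathrm{TVD}+C\ge2-\varepsilon$.

Explainable data admit no Bell theorem at all. By Lemma 1(3), extremal data admit one that is within $\varepsilon$ of the strongest possible.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. No algorithm, given rational data on $\mathcal N$ with finite alphabets of arbitrary size, accepts all $\varepsilon$-extremal data and no explainable data. This holds even if the algorithm may run forever on inputs that it does not accept.*

This limits both the numerical and the analytical approach to the front.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$. The following hold for realizable data on $\mathcal N$.*

1. *No algorithm computes either intercept of the front, $\inf\{\mathrm{TVD}:C=0\}$ or $\inf\{C:\mathrm{TVD}=0\}$, to additive error $1-\varepsilon$. This includes randomized algorithms with success probability $2/3$.*
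2. *For every computable function $\kappa$ there are explainable data $F$ for which all models with hidden alphabets of size at most $\kappa(F)$ have $\mathrm{TVD}+C\ge2-\varepsilon$.*
3. *Every sound, computably enumerable system of proofs that data are not explainable fails on some $\varepsilon$-extremal data.*

The constant estimate $1$ has error at most $1$, so part 1 is sharp. Part 2 says that a search under any computable cutoff can return essentially the worst possible front when the true front is the origin, even if the search finds the global optimum. Part 3 covers every computable hierarchy of valid inequalities.

The phenomenon can be stated without any measure of influence. Define the distance between two behaviours as $\mathbb E_{x,y}\|P(\cdot|x,y)-P'(\cdot|x,y)\|_1$, with uniform settings.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. No algorithm, given a rational behaviour on $\mathcal N_0$ with finite alphabets of arbitrary size, distinguishes the oblivious behaviours from those at distance at least $2-\varepsilon$ from every oblivious behaviour.*

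In the other direction, many fronts are computable.

**Theorem 3.** *Consider any network in which each penalized edge $u\to v$ satisfies at least one of these conditions:*

*(a) no parent of $v$ other than $u$ is a grandparent of $v$;*

*(b) $u$, $v$ and the variables $z$ in Eq. (1) are all observed.*

*Then every attainable vector is attained with hidden alphabets of computably bounded size. The attainable region is semialgebraic, and a description of it can be computed from the data.*

The edges $x\to\lambda$ and $a\to b$ of the Bell network, whose fronts are plotted in Ref. [3], satisfy (a) and (b) respectively. Theorem 3 also covers networks with no penalized edge. One penalized edge is therefore the minimum for Theorem 1.

Theorems 1 and 2 and Corollary 1 are proved in Appendix A, and Theorem 3 in Appendix B.

## IV. Experiment and data

The hard data come from nonlocal games. In a *free game*, two players receive independent uniform questions $q\in Q$ and $r\in R$. They give answers $i\in I$ and $j\in J$, and they win if $(i,j)$ lies in a given set $W_{qr}$. The entangled value $\omega^*$ is the supremum of the winning probability over finite-dimensional tensor-product strategies.

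Fix a free game and an integer $\ell\ge2$. Put $K=\ell^2$ and let $\Omega$ be the set of $K$th roots of unity. A setting consists of a question and one phase for each possible answer:

$$x=(q,\sigma)\in\mathsf X=Q\times\Omega^I,\qquad y=(r,\tau)\in\mathsf Y=R\times\Omega^J .$$

Define

$$\eta=\frac1{18K},\qquad n=\frac{2K(|\mathsf X||\mathsf Y|+2)}{\eta^2}.$$

The outcome $a$ will be a vector in the closed unit ball of $\mathbb C^n$. The outcome $b$ will be a table that predicts $a$ for every pair of settings. Call a map $b$ from $\mathsf X\times\mathsf Y$ to the unit ball *admissible* if

$$b(x,y)=\sum_{(i,j)\in W_{qr}}\sigma_i\tau_j\,v^{qr}_{ij} \tag{3}$$

for some vectors $v^{qr}_{ij}\in\mathbb C^n$. The rules of the game enter only through the range of this sum.

Let the alphabet $\mathsf A$ of $a$ be a finite $\eta$-net of the unit ball. Let the alphabet $\mathsf B$ of $b$ be a finite $\eta$-net of the admissible tables, in the norm $\max_{x,y}\|b(x,y)\|$.

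Both nets can be computed. The $v^{qr}_{ij}$ are Fourier coefficients of $b$, so they have norm at most one. We may therefore take for $\mathsf B$ all admissible tables with coefficients on a sufficiently fine rational grid. To approximate a given table, shrink it by the factor $1-\eta/2$ and round its coefficients. The same construction gives $\mathsf A$.

A run *passes* if

$$|\zeta-1|\le\frac1{2K},\qquad\text{where }\zeta=\langle a,b(x,y)\rangle . \tag{4}$$

This condition involves only algebraic numbers and is decidable. We write $\operatorname{pass}(P)$ for its probability under the behaviour $P$ with uniform settings.

## V. The reduction

### A. Overview

If $\omega^*=1$, an oblivious model can pass with probability close to one. Alice turns her projective measurement into a unitary with eigenvalues $\sigma_i$. Her message is a classical description of this unitary, multiplied by a random unitary drawn from her source. The product is independent of her setting. Bob does likewise. The outcome $a$ describes the vector obtained by applying both messages to the entangled state. Anyone who knows both sources can predict this vector approximately by a table of the form (3).

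Conversely, the response function of $a$ in any model is a vector in the tensor product of two $L^2$ spaces, one for each message. We use that vector as an entangled state. Obliviousness makes the maps from messages to sources contractions, and their Fourier coefficients then define quantum measurements. A robust version of this argument shows that every model for $F_P$ obeys

$$\mathrm{TVD}(M)+C(M)\ \ge\ 2\operatorname{pass}(P)-\frac{12}{\ell}-4\ell^5\sqrt{\omega^*}. \tag{5}$$

This is a generalized Bell inequality in the sense of Ref. [3]. Although it constrains classical models, its bound involves the entangled value of a game.

### B. Earlier work and ingredients

Li [8] and Kühne and Yashfe [9] proved that conditional independence implication is undecidable. Li [10] later showed that this remains true when the premises come from just two Bayesian networks. In these problems the input is the list of relations. Theorem 2 uses one fixed eight-node network with two unconditional independences, and its input is the observed distribution. We know of no earlier undecidability result for finite classical causal models with a gap approaching the maximum.

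The source of hardness is Ref. [7], amplified by Yuen's parallel repetition theorem [11]. Undecidability for free games is known in a much more efficient form [12]. Decoding answers from Fourier coefficients follows Håstad [13], and the dimension reduction is that of Johnson and Lindenstrauss [14].

The passage from classical couplings to tensor-product operators has a precedent in ergodic theory. There, finite approximation of actions of a product of two free groups is linked to Connes' embedding problem; see Ref. [15]. The proof of Theorem 3 extends the Carathéodory argument of Refs. [4,5].

## VI. Discussion

The framework of Ref. [3] admits no general solution method, even an approximate one. Our result does not affect the two-party fronts plotted there. The hard data live on a larger network and have very large alphabets.

Theorem 3 shows where the difficulty enters. If Eq. (1) is modified to condition on all other parents of the target, the proof of case (a) applies to every edge, and every front becomes computable. Summing out grandparents lets the measure express a different requirement: that a hidden variable be statistically independent of one of its own causes. Such cancellations are the fine-tunings studied by Wood and Spekkens [16]. Theorem 2 shows that requiring two of them already makes classical model fitting undecidable.

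We have not determined the smallest network for which Theorem 1 holds. Nor do we have a graphical criterion that separates all computable cases from the uncomputable ones.

## Appendix A: Derivation of Theorems 1 and 2

We use two results about general two-player games, in which the questions may be correlated.

- **Ji *et al.* [7].** From a Turing machine one can compute a finite game with a rational question distribution, such that $\omega^*=1$ if the machine halts and $\omega^*\le1/2$ otherwise.
- **Yuen [11].** There is a universal constant $c_0$ with the following property. If a game has $s$-bit answers and entangled value $1-\gamma<1$, then for $t\ge2$ its $t$-fold parallel repetition has entangled value at most $c_0s\log t/(\gamma^{17}t^{1/4})$.

**Lemma 2.** *From a Turing machine and a rational $\delta>0$ one can compute a free game with $\omega^*=1$ if the machine halts and $\omega^*\le\delta$ otherwise.*

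*Proof.* Take the game of Ref. [7]. Ask uniform independent questions instead, and accept automatically on pairs that originally had probability zero. Value $1$ is preserved.

If the original value is at most $1/2$, every strategy loses with probability at least $1/2$ on some supported pair. The new value is then at most $1-1/(2|Q||R|)$.

Parallel repetition preserves freeness and value $1$. Yuen's bound gives a computable number of repetitions that brings the value below $\delta$ in the non-halting case. ∎

Lemmas 3 to 5 refer to the experiment of Section IV. The first converts an entangled strategy into a classical model. The dimension of the strategy is unknown, so it may affect the hidden alphabets but not the observed ones.

**Lemma 3.** *If $\omega^*=1$, some oblivious behaviour has $\operatorname{pass}(P)\ge1-1/K$.*

*Proof.* Choose a strategy that loses with probability at most $\eta^2$ on every question pair. By Naimark dilation, we may assume it consists of a unit vector $\psi\in\mathbb C^d\otimes\mathbb C^d$ and projective measurements $\{A^q_i\}$ and $\{B^r_j\}$. Define

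$$U_x=\sum_i\sigma_iA^q_i,\qquad V_y=\sum_j\tau_jB^r_j,\qquad 
\psi_{xy}=\sum_{(i,j)\in W_{qr}}\sigma_i\tau_j(A^q_i\otimes B^r_j)\psi .$$

Then $U_x$ and $V_y$ are unitary, $\|\psi_{xy}\|\le1$, and $\|\psi_{xy}-(U_x\otimes V_y)\psi\|\le\eta$.

*Masking.* Let $U\mapsto[U]$ be a Borel map from the unitary group to a finite subset of itself, with $\|[U]-U\|\le\eta$ in operator norm. If $S$ is Haar distributed, the law of $[SU_x]$ does not depend on $x$.

The tuple $([SU_x])_{x\in\mathsf X}$ takes finitely many values. Replace $S$ by a fixed representative with the same tuple. Now $S$ has finite support, and the law of $[SU_x]$ is unchanged. Construct an independent $T$ in the same way for the $V_y$. Put

$$u_{xy}=([SU_x]\otimes[TV_y])\psi,\qquad t_{xy}=(S\otimes T)\psi_{xy}.$$

Then $\|u_{xy}\|=1$, $\|t_{xy}\|\le1$ and $\|u_{xy}-t_{xy}\|\le3\eta$.

*Dimension reduction.* Let $\Pi$ be an independent $n\times d^2$ matrix whose entries are independent and uniform on $\pm n^{-1/2}$. For a complex unit vector $v$ and independent uniform signs $s_l$, we have $\mathbb E|\sum_l s_lv_l|^2=1$ and $\mathbb E|\sum_l s_lv_l|^4\le3$. Thus $\|\Pi v\|^2$ has mean $1$ and variance at most $2/n$. By Chebyshev's inequality, any fixed vector $v$ satisfies

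$$(1-\eta)\|v\|\le\|\Pi v\|\le(1+\eta)\|v\| \tag{A1}$$

except with probability at most $2/(n\eta^2)$.

*The model.* Take

$$\mu=(S,\Pi),\qquad\nu=T,\qquad\alpha=([SU_x],\Pi),\qquad\beta=[TV_y].$$

These variables have finite alphabets, and the model is oblivious. The vector $\hat a=\Pi u_{xy}/(1+\eta)$ is a function of $(\alpha,\beta)$. The table $\hat b(x',y')=\Pi t_{x'y'}/(1+\eta)$ is a function of $(\mu,\nu)$ and has the form (3). Let $a$ and $b$ be nearest points of $\mathsf A$ and $\mathsf B$ to $\hat a$ and $\hat b$.

Condition on $S,T,x,y$. By the choice of $n$, with probability at least $1-1/K$ the bounds (A1) hold for $u_{xy}$, for $u_{xy}-t_{xy}$ and for every $t_{x'y'}$. In that event $\hat b$ is admissible, $1-2\eta\le\|\hat a\|\le1$, and $\|\hat a-\hat b(x,y)\|\le3\eta$. Consequently

$$|\langle\hat a,\hat b(x,y)\rangle-1|\le3\eta+(1-\|\hat a\|^2)\le7\eta .$$

Rounding to the nets adds at most $2\eta$. Since $9\eta=1/(2K)$, the run passes. ∎

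For the converse, consider an arbitrary model $M$, and let $p(\alpha)$ and $p'(\beta)$ be the marginals of its messages. Say that $\alpha$ *exposes* $x$ if $M(\alpha|x)>Kp(\alpha)$, and that $\beta$ *exposes* $y$ if $M(\beta|y)>Kp'(\beta)$. For every fixed $x$ and $y$,

$$\sum_{\alpha\text{ exposing }x}p(\alpha)\le\frac1K,\qquad\sum_{\beta\text{ exposing }y}p'(\beta)\le\frac1K . \tag{A2}$$

Let $D$ be the event that neither message exposes the setting actually used. Let $\bar M$ be the model $M$ with its settings made uniform. The exposure relation is still defined by $p$ and $p'$.

**Lemma 4.** *Every model satisfies $\bar M(D\text{ and pass})\le 2/K+2K^2\sqrt{\omega^*}$.*

Informally, when the entangled value is small, a model can pass only by exposing a setting.

*Proof.* We first show that, for $1\le m\le K-1$,

$$\big|\mathbb E_{\bar M}[1_D\,\zeta^m]\big|\le Km\sqrt{\omega^*}. \tag{A3}$$

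*Operators.* Let $H_\alpha,H_\beta,H_\mu,H_\nu$ be the complex $L^2$ spaces of $p$, $p'$, $M(\mu)$ and $M(\nu)$. All are finite-dimensional. Define $\Phi_x:H_\alpha\to H_\mu$ by

$$(\Phi_xf)(\mu)=\sum_{\alpha\text{ not exposing }x}M(\alpha|x,\mu)f(\alpha).$$

This is well defined, because a term with $p(\alpha)=0$ that does not expose $x$ has $M(\alpha|x)=0$. By the Cauchy–Schwarz inequality,

$$\|\Phi_xf\|^2\le\sum_{\alpha\text{ not exposing }x}M(\alpha|x)|f(\alpha)|^2\le K\|f\|^2 .$$

Define $\Psi_y:H_\beta\to H_\nu$ in the same way.

Let $\mathcal V=(\mathbb C^n)^{\otimes m}$ and put

$$h(\alpha,\beta)=\sum_aM(a|\alpha,\beta)\,a^{\otimes m},\qquad g_{xy}(\mu,\nu)=\sum_bM(b|\mu,\nu)\,b(x,y)^{\otimes m}.$$

These are vectors of norm at most one in $H_\alpha\otimes H_\beta\otimes\mathcal V$ and $H_\mu\otimes H_\nu\otimes\mathcal V$ respectively. Since $\zeta^m=\langle a^{\otimes m},b(x,y)^{\otimes m}\rangle$, the factorization of the model gives

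$$\mathbb E_{\bar M}[1_D\,\zeta^m]=\mathbb E_{x,y}\big\langle(\Phi_x\otimes\Psi_y\otimes1)h,\ g_{xy}\big\rangle . \tag{A4}$$

*Fourier expansion.* For $e\in\{0,\dots,K-1\}^I$, write $\sigma^e=\prod_i\sigma_i^{e_i}$ and $|e|=\sum_ie_i$. Use the same notation for $e'$ and $\tau$. Expand

$$\Phi_{(q,\sigma)}=\sum_e\sigma^e\,\hat\Phi^q_e,\qquad\Psi_{(r,\tau)}=\sum_{e'}\tau^{e'}\,\hat\Psi^r_{e'} .$$

Orthogonality of characters gives

$$\sum_e(\hat\Phi^q_e)^\dagger\hat\Phi^q_e=\mathbb E_\sigma\,\Phi_{(q,\sigma)}^\dagger\Phi_{(q,\sigma)}\le K\cdot1, \tag{A5}$$

and likewise for $\Psi$.

Let $\Gamma_{qr}$ be the set of pairs $(e,e')$ with $|e|=|e'|=m$ such that $e_i\ge1$ and $e'_j\ge1$ for some $(i,j)\in W_{qr}$. Take the $m$th tensor power of Eq. (3). Because $m<K$, no exponent is reduced modulo $K$. Hence $g_{xy}$ involves only characters $\sigma^e\tau^{e'}$ with $(e,e')\in\Gamma_{qr}$.

Applying Parseval's identity and the Cauchy–Schwarz inequality to Eq. (A4), we obtain

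$$\big|\mathbb E_{\bar M}[1_D\,\zeta^m]\big|^2\le\Sigma:=\mathbb E_{q,r}\sum_{(e,e')\in\Gamma_{qr}}\big\|(\hat\Phi^q_e\otimes\hat\Psi^r_{e'}\otimes1)h\big\|^2 .$$

*A quantum strategy.* If $h=0$, then (A3) is trivial. Otherwise let the players share $h/\|h\|$, with Alice holding $H_\alpha$ and Bob holding $H_\beta\otimes\mathcal V$.

By (A5), the operators $(\hat\Phi^q_e)^\dagger\hat\Phi^q_e/K$ can be completed to a POVM by adding one element. On question $q$, Alice measures this POVM. If she obtains $e$ with $|e|=m$, she answers $i$ with probability $e_i/m$. Otherwise she answers arbitrarily. Bob does the same with $\hat\Psi$.

The outcome pair lies in $\Gamma_{qr}$ with probability at least $\Sigma/K^2$. In that case the players win with probability at least $1/m^2$. Thus $\Sigma\le K^2m^2\omega^*$, which proves (A3).

*From moments to probability.* Consider

$$\varphi(\zeta)=1+2\sum_{m=1}^{K-1}\Big(1-\frac mK\Big)\operatorname{Re}\zeta^m .$$

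On the unit circle this is the Fejér kernel $K^{-1}|\sum_{m=0}^{K-1}\zeta^m|^2$, which is nonnegative. The function is harmonic, so it is nonnegative on the whole closed disc.

Moreover, $\varphi(1)=K$ and $|\varphi(\zeta)-\varphi(1)|\le K^2|\zeta-1|$ on the disc. Hence $\varphi(\zeta)\ge K/2$ on passing runs. Using (A3),

$$\bar M(D\text{ and pass})\le\frac2K\,\mathbb E_{\bar M}[1_D\,\varphi(\zeta)]\le\frac2K\Big(1+K^3\sqrt{\omega^*}\Big).\qquad∎$$

It remains to show that exposing a setting costs causal influence. The key $k$ allows one edge to detect exposure on both sides: if $\beta$ reveals $y$, then $y+k$ depends visibly on $\alpha$.

**Lemma 5.** *For every behaviour $P$, every model on $\mathcal N$ satisfies inequality (5) with respect to $F_P$.*

*Proof.* Let $E$ be the event, determined by the observed variables, that the run passes, that $w=(x,y+k)$, and that

$$M(x,y)\le\frac{\ell}{|\mathsf X||\mathsf Y|},\qquad M(k)\le\frac\ell N .$$

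Each of these two inequalities fails for at most a fraction $1/\ell$ of the values. Therefore

$$F_P(E)\ge\operatorname{pass}(P)-2/\ell . \tag{A6}$$

The bound on $M(x,y)$, Lemma 4 and $K=\ell^2$ give

$$M(E\cap D)\le\ell\,\bar M(D\text{ and pass})\le2/\ell+2\ell^5\sqrt{\omega^*}. \tag{A7}$$

The event $E\setminus D$ is contained in $E_1\cup E_2$, where

$$E_1=\{\alpha\text{ exposes }w_1\},\qquad E_2=\{M(k)\le\ell/N\text{ and }\beta\text{ exposes }w_2-k\}.$$

These events depend only on $(\alpha,\beta,k,w)$, whose law is

$$p(\alpha)\,p'(\beta)\,M(k|\alpha)\,M(w|\alpha,\beta).$$

Fix $\alpha_0$ with $p(\alpha_0)>0$, and replace the last factor by $M(w|\alpha_0,\beta)$. By Eq. (2), this changes the probability of $E_1\cup E_2$ by at most $C(M)/2$.

Under the new law, $(\alpha,k)$ is independent of $(\beta,w)$, and the marginals of $\alpha$, $\beta$ and $k$ are unchanged. By (A2), $E_1$ now has probability at most $1/K$.

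Let $N_\beta$ be the number of settings that $\beta$ exposes. Given $(\beta,w)$, the probability of $E_2$ is at most $\ell N_\beta/N$. Summing (A2) over $y$ gives $\sum_\beta p'(\beta)N_\beta\le N/K$. So $E_2$ has probability at most $\ell/K$. It follows that

$$M(E\setminus D)\le C(M)/2+2/\ell . \tag{A8}$$

Finally, $\mathrm{TVD}(M)\ge2\,[F_P(E)-M(E)]$. Substituting (A6), (A7) and (A8) gives (5). ∎

The behaviour of Lemma 3 depends on an unknown strategy. The last lemma replaces it by a member of a list that can be computed in advance, while keeping it exactly oblivious.

**Lemma 6.** *From finite alphabets for $x,y,a,b$ and a rational $\gamma\in(0,1)$, one can compute a finite list $\mathcal L$ of rational behaviours with two properties.*

1. *In each member of $\mathcal L$, the marginal of $b$ does not depend on the settings.*
2. *For every oblivious $P$, some oblivious $P'\in\mathcal L$ satisfies $P'\ge(1-\gamma)P$ entrywise.*

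*Proof.* Let $\mathcal P$ be the rational polytope of behaviours in which neither the marginal of $a$ nor the marginal of $b$ depends on the settings. It contains the set $\mathcal O$ of oblivious behaviours.

The set $\mathcal O$ is convex. To mix two models, run them independently side by side, add a coin to $\mu$, and copy the coin into $\alpha$. Both $a$ and $b$ can then follow the model that the coin selects.

Choose $a_\pm\in\mathsf A$ and $b_\pm\in\mathsf B$, not necessarily distinct, and sign-valued functions $\chi(x)$ and $\chi'(y)$. Let $\mu$ and $\nu$ be uniform signs. Put $\alpha=\mu\chi(x)$, $\beta=\nu\chi'(y)$, $a=a_{\alpha\beta}$ and $b=b_{\mu\nu}$. This model is oblivious. Writing $\delta$ for a point mass, its behaviour is

$$\tfrac14(\delta_{a_+}+\delta_{a_-})\otimes(\delta_{b_+}+\delta_{b_-})+\tfrac14\chi(x)\chi'(y)\,(\delta_{a_+}-\delta_{a_-})\otimes(\delta_{b_+}-\delta_{b_-}).$$

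Let $\mathcal P_0\subseteq\mathcal O$ be the convex hull of these finitely many behaviours. Its linear span contains every array that is constant in $(x,y)$, as one sees by taking $a_+=a_-$ and $b_+=b_-$. The products $\chi(x)\chi'(y)$ span all functions of the settings. The span therefore also contains every array whose two marginals vanish at each $(x,y)$.

Every member of $\mathcal P$ is a sum of arrays of these two kinds. By normalization, $\mathcal P_0$ and $\mathcal P$ have the same affine hull. We can thus compute a rational $\rho>0$ such that the rational polytope $\mathcal P_0$ contains a closed ball of radius $\rho$ in that hull.

Let $\mathcal L\subset\mathcal P$ be a finite rational $\gamma\rho$-net of $\mathcal P$. For $P\in\mathcal O$, the set $(1-\gamma)P+\gamma\mathcal P_0$ lies in $\mathcal O$. It contains a closed ball of radius $\gamma\rho$ centred in $\mathcal P$, and hence a member $P'$ of $\mathcal L$. ∎

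*Proof of Theorems 1 and 2.* Fix an integer $\ell\ge20/\varepsilon$. Given a Turing machine, compute the game of Lemma 2 with $\delta=\ell^{-12}$. Then compute the experiment of Section IV and the list of Lemma 6 with $\gamma=1/K$. Let $\mathcal L'$ consist of the members with $\operatorname{pass}(P)\ge1-2/K$. By Lemma 1(2), $F_P$ is realizable for every $P\in\mathcal L'$.

Suppose that the machine halts. By Lemmas 3 and 6, some oblivious member of $\mathcal L$ passes with probability at least $(1-1/K)^2\ge1-2/K$. This member lies in $\mathcal L'$, and its data are explainable by Lemma 1(1).

Suppose that the machine does not halt. For every $P\in\mathcal L'$ and every model, Lemma 5 gives

$$\mathrm{TVD}+C\ge2-\frac4{\ell^2}-\frac{12}\ell-\frac4\ell\ge2-\varepsilon .$$

So every such $F_P$ is $\varepsilon$-extremal.

An algorithm as in Theorem 1 would therefore accept all of the finitely many $F_P$ with $P\in\mathcal L'$ exactly when the machine does not halt. The non-halting machines would then be computably enumerable, which is false. This proves Theorem 1.

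In an oblivious model no message exposes a setting. If the machine does not halt, Lemma 4 bounds the pass probability of every oblivious behaviour by $2/K+2K^2\ell^{-6}=4/K$. Each member of $\mathcal L'$ is then at distance at least $2(1-6/K)\ge2-\varepsilon$ from every oblivious behaviour. The same argument now proves Theorem 2. ∎

*Proof of Corollary 1.* In each case, a failure of the statement would give an algorithm forbidden by Theorem 1.

For part 1, both intercepts vanish on explainable data and are at least $2-\varepsilon$ on $\varepsilon$-extremal data. Accept when the estimate is at least $1$. For a randomized algorithm, enumerate its finite runs, and accept once those with estimate at least $1$ have total probability above $1/2$.

For part 2, consider the assertion that all models with hidden alphabets of size at most $\kappa(F)$ have $\mathrm{TVD}+C\ge2-\varepsilon$. It is a first-order sentence over the reals and is therefore decidable [17]. It holds for all $\varepsilon$-extremal data, so it must also hold for some explainable data.

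For part 3, enumerate the proofs and accept when one is found for the given data. ∎

## Appendix B: Derivation of Theorem 3

*Proof of Theorem 3.* Take any model, and let $o$ be the number of joint values of the observed nodes. We reduce the hidden alphabets one at a time, in topological order.

Let $\lambda$ be the current hidden node. Its parents have $s$ joint values $\pi$, and $s$ is already computably bounded. For weights $\theta_\lambda\ge0$, consider replacing $M(\lambda|\pi)$ by $\theta_\lambda M(\lambda|\pi)$. The following quantities are linear in $\theta$:

- the $s$ normalizations $\sum_\lambda\theta_\lambda M(\lambda|\pi)$;
- the $\binom s2$ distances $\sum_\lambda\theta_\lambda|M(\lambda|\pi)-M(\lambda|\pi')|$;
- the $o$ observed probabilities.

By Carathéodory's theorem for cones, some $\theta\ge0$ with at most $s^2+o$ nonzero entries gives all these quantities the values they have at $\theta\equiv1$. Use these weights, and delete the values of $\lambda$ with zero weight.

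The result is a model with the same observed distribution. It therefore has the same TVD and the same influence along every edge of type (b).

Along an edge $u\to v$ of type (a), the influence is a maximum of distances between conditional distributions of $v$ given all its parents. For the surviving parent values, these distances are unchanged. This holds by construction if $v=\lambda$, and otherwise because the conditional distribution of $v$ has not been altered. The joint distribution has been multiplied by $\theta_\lambda$, so no new assignment has positive probability. The maximum is thus taken over a subset of its former range and cannot increase.

After the last hidden node, all alphabets are computably bounded and no objective has increased. Attainability is then expressed by a first-order formula over the reals in finitely many model parameters. Effective quantifier elimination [17] gives the semialgebraic description. ∎
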